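\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\PD}{\mathcal{P}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\gvec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\thispagestyle{empty}

\begin{center}
\textbf{\Large{Log-concave paths between Concrete distributions}}
\end{center}
\begin{center}
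Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{30pt}

\begin{center}
{\bf Abstract\\}
\end{center}
We determine how far the Fisher--Rao distance between two Concrete (or Gumbel-softmax) distributions can be shortened if paths may pass through any distribution whose log-ratios have a log-concave density. An explicit formula is obtained, with an additive error bounded independently of the parameters and of the number of categories $K$. Changing the temperature from $\tau$ to $\tau'$ always costs at least $\sqrt{K-1}\,|\log(\tau/\tau')|$, and this coefficient is sharp. For two arbitrary log-concave densities on $\R^n$, the distance through log-concave densities is $1/\sqrt2$ times the Fisher--Rao distance between the normal distributions with the same means and covariances, up to an additive error $O(n^{3/2}\log(n+1))$. The lower bounds come from a sharp matrix version of the varentropy inequality: the successive conditional log-densities of a log-concave random vector have covariance matrix at most the identity.

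\newpage


\section{Introduction}


The Concrete distribution $C(\gvec\beta,\tau)$ is a smooth substitute for a categorical distribution with $K$ outcomes, which it approaches as the temperature $\tau$ is lowered \cite{mamnte,jagupo}. Chow \cite{chow} showed that its information metric is hyperbolic, with curvature $-1/\ell^2$ given by
\be
\ell^2=\frac{(K-1)(K\pi^2/6+1)}{K+1},
\label{ell}
\ee
and computed the resulting Fisher--Rao distance $d_C$. He also observed that this distance diverges when one of the temperatures tends to zero or infinity.

A Fisher--Rao distance depends on the family in which paths are required to stay (see e.g.\ \cite{mielke}). Enlarging the family can only shorten it, and if every density is allowed then it never exceeds $\pi$. One may therefore ask how much of the formula for $d_C$ survives an enlargement. The usual families on the simplex include the Dirichlet, logistic normal, Schl\"omilch and inverse Schl\"omilch distributions \cite{aitchison,chowsch}. In each of them, the log-ratios have a log-concave density. We shall allow all distributions with this property at once. The resulting distance $d$ is a lower bound for the Fisher--Rao distance of every family with the property.

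Although the class is infinite-dimensional, the distance between $C(\gvec\beta,\tau)$ and $C(\gvec\beta',\tau')$ can be found up to an absolute constant. We show that
\be
d=\sqrt{\rho^2+(K-2)\log^2(\tau/\tau')}+O(1),
\label{main}
\ee
where $\rho$ is an explicit distance in the hyperbolic plane of curvature $-1$, and the error is uniform in $K$ and in all the parameters. Thus $\mathbb H^K$ is replaced by the product of a hyperbolic plane and a line. The divergence at zero temperature survives, with its coefficient reduced from $\ell$ to $\sqrt{K-1}$, which is a factor of less than $\pi/\sqrt6$. In contrast, large distances at equal temperatures are shortened by the whole factor $\ell$.

We also find the distance between two arbitrary log-concave densities on $\R^n$, with an additive error depending only on $n$. Apart from this error, it is determined by the means and covariances, and is $1/\sqrt2$ times the corresponding distance in the normal family. Comparisons of this kind, by a multiplicative factor and an additive error, are known for left-invariant metrics on certain solvable Lie groups \cite{lepaxi}. In information geometry, earlier calculations have dealt with parametric models, such as location-scale and elliptical families \cite{skovgaard,sabobe,mimepico}. We do not know of previous results on this distance for the log-concave class.

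The lower bounds use entropy. The variance of $\log f(\vec Z)$, or varentropy, of a log-concave random vector in $\R^n$ is at most $n$. This was proved by Nguyen \cite{nguyen} and Wang \cite{wang}, sharpening \cite{bobmad}; see \cite{frmawa} for a short proof. We split $\log f$ into its $n$ successive conditional log-densities and show that their covariance matrix is at most the identity. Existing concentration bounds for conditional log-densities \cite{hsicev} grow with the total dimension. The closest result that we know is a Poincar\'e inequality, with constant $4$, for the logarithms of the eigenvalues of the derivative of a Brenier map \cite{klakol}. Our proof uses the Knothe map and the established method of linearizing a transport inequality \cite{talagrand,bokome,cordero}.

In Section 2, we define the log-concave class and its distance. In Section 3, we prove the covariance inequality and deduce that conditional entropies cannot change faster than arclength. In Section 4, we construct short paths, including one of bounded length from a Concrete distribution to a distribution whose log-density is homogeneous. In Section 5, we combine the lower and upper bounds to obtain the two distance formulas.


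\section{Log-concave distributions on the simplex}


We begin by passing to log-ratio coordinates and recalling the facts about log-concave densities that will be needed.

Throughout, $K\ge2$ and $n=K-1$. Bold symbols are vectors, $\vec 1=(1,\ldots,1)$, and $|\cdot|$ is the Euclidean norm. Every constant implied by the notation $O(\cdot)$ is absolute, and $c$ denotes a positive absolute constant that may change between occurrences.


\subsection{Basic properties}


Let $P$ be the orthogonal projection of $\R^K$ onto $\vec 1^\perp$, which we identify isometrically with $\R^n$. The centred log-ratio map $\vec z=P\log\vec x$ identifies the open simplex with $\R^n$ \cite{aitchison}. We always take densities with respect to Lebesgue measure in $\vec z$, and write $\LC_n$ for the set of log-concave probability densities on $\R^n$. The mean and covariance matrix of $f\in\LC_n$ are $\gvec\mu_f$ and $\Sigma_f$, and $h$ denotes differential entropy.

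We use the following known facts.
\begin{enumerate}
\item[(i)] Marginals and convolutions of log-concave functions are log-concave \cite{prekopa}. The supremum of a log-concave function over some of its variables is also log-concave.
\item[(ii)] If $f\in\LC_n$, then $h(f)\le n-\log\sup f$ (Corollary 4.5 of \cite{frmawa}).
\item[(iii)] If $f\in\LC_1$ has standard deviation $\sigma$, then $\sup f\le1/\sigma$, and each side of the mean has probability at least $1/e$ (Section 5 of \cite{lovvem}). The first statement and the maximum entropy property of the normal distribution give
\be
\sigma\le e^{h(f)}\le\sqrt{2\pi e}\,\sigma .
\label{hsigma}
\ee
\item[(iv)] If $f_k\to f$ in $L^1$, with all of the densities in $\LC_n$, then the means and covariances converge. Moreover, the densities have a common bound $Ae^{-a|\vec z|}$ with $a>0$ (Proposition 2 of \cite{culsam} and Theorem 2 of \cite{kimsam}).
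\end{enumerate}

In these coordinates, the inverse Schl\"omilch distribution $IS(\gvec\alpha,\gvec\beta,\tau)$ is the law of
\be
\vec Z=P(\log\gvec\beta-\log\vec G)/\tau ,
\label{IS}
\ee
where the $G_i\sim\mathrm{Gamma}(\alpha_i,1)$ are independent \cite{chowsch}. Each $\log G_i$ has a log-concave density, and hence so does $\vec Z$. Reversing the sign of $\tau$ gives the Schl\"omilch distributions, which include the Dirichlet distributions.

The Concrete distribution is the case $\gvec\alpha=\vec 1$. We denote the density of $C(\vec 1,1)$ by $f_*$. It has mean zero and covariance $(\pi^2/6)I$, and $C(\gvec\beta,\tau)$ is its image under
\be
\vec z\mapsto\gvec\mu+\vec z/\tau,\qquad\gvec\mu=P\log\gvec\beta/\tau .
\label{locscale}
\ee


\subsection{Fisher--Rao distance}


Let $F_t$ be a path of non-negative integrable functions, continuous in $L^1$. Its length is defined to be the length of the curve $2\sqrt{F_t}$ in $L^2$. If $\sqrt{F_t(\vec z)}$ is locally absolutely continuous in $t$, then by Minkowski's inequality the length is at most the integral of the speed
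\be
\bigg(\int\frac{(\pd_tF_t)^2}{F_t}\,\dd\vec z\bigg)^{1/2}.
\ee
For probability densities, this speed is the square root of the Fisher information. For $f,g\in\LC_n$, we define $d(f,g)$ as the infimum of the lengths of paths in $\LC_n$ from $f$ to $g$.

Lengths are unchanged by a fixed invertible affine transformation, or by taking a product with a fixed density. Neither length nor Fisher information increases on taking a marginal. If $\int F_t\ge1$ for every $t$, then normalizing $F_t$ does not increase the length, because it amounts to projecting $\sqrt{F_t}$ onto the unit ball of $L^2$.

The Cram\'er--Rao inequality takes the following form.

\begin{lemma}
\label{CR}
Let a path in $\LC_n$ be parameterized by arclength $s\in[0,L]$, with mean $\gvec\mu(s)$ and covariance $\Sigma(s)$. Then, for every $\gvec\xi\in\R^n$,
\be
|\gvec\xi\cdot(\gvec\mu(L)-\gvec\mu(0))|\le\int_0^L\sqrt{\gvec\xi^T\Sigma(s)\gvec\xi}\,\dd s .
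\ee
\end{lemma}

\begin{proof}
With $\varphi=\gvec\xi\cdot(\vec z-\gvec\mu_f)$, the Cauchy--Schwarz inequality gives
\be
|\gvec\xi\cdot(\gvec\mu_g-\gvec\mu_f)|\le\|\sqrt g-\sqrt f\|_2\,\big(\|\varphi\sqrt g\|_2+\|\varphi\sqrt f\|_2\big).
\ee
By (iv), the last factor tends to $2(\gvec\xi^T\Sigma_f\gvec\xi)^{1/2}$ as $g\to f$ in $\LC_n$. This bounds the Dini derivatives of $\gvec\xi\cdot\gvec\mu(s)$ at every $s$ by the continuous integrand in the statement.
\end{proof}


\section{Conditional entropies}


To bound $d$ from below, we need quantities that vary slowly along every log-concave path. Conditional entropies serve this purpose.

Fix a linear coordinate system. For a random vector $\vec Z$ with density $f$, let $f^{(i)}$ be the density of $(Z_1,\ldots,Z_i)$, with $f^{(0)}=1$. Define
\be
\iota_i=-\log\frac{f^{(i)}(Z_1,\ldots,Z_i)}{f^{(i-1)}(Z_1,\ldots,Z_{i-1})},\qquad H_i(f)=\E\iota_i=h(Z_i\mid Z_1,\ldots,Z_{i-1}),
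\ee
and collect these into vectors $\gvec\iota$ and $\vec H(f)$. If $f$ has an exponential bound as in (iv), then each $\iota_i$ is square-integrable. Translations do not change $\vec H$, and multiplying $Z_i$ by $\sigma>0$ adds $\log\sigma$ to $H_i$ while leaving the other components fixed.


\subsection{Covariances of conditional log-densities}


The first lemma is a version of the Knothe transport inequality \cite{knothe,talagrand,bokome}, with the Jacobian terms expressed through entropies. We include a proof because $f$ need not be smooth.

\begin{lemma}
\label{transport}
Let $f\in\LC_n$, and let $g=wf$ be a probability density, where $w$ is continuous and lies between two positive constants. With $\eta_i=H_i(g)-H_i(f)$,
\be
\KL(g\,\|\,f)\ge\sum_{i=1}^n(e^{\eta_i}-1-\eta_i).
\ee
\end{lemma}

\begin{proof}
Work on the interior $\Omega$ of the support of $f$. The successive conditional densities of $f$ and $g$ are positive and continuous on open intervals there. Matching their distribution functions defines the Knothe map $\vec T:\Omega\to\Omega$, which carries $f$ to $g$. Its component $T_i$ depends only on $z_1,\ldots,z_i$, and
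\be
\pd_iT_i=\frac{f(z_i\mid z_1,\ldots,z_{i-1})}{g(T_i\mid T_1,\ldots,T_{i-1})}>0 .
\ee
Let $V=-\log f$, and take expectations under $f$. Then
\be
\E\log\pd_iT_i=\eta_i,\qquad\E[V(\vec T)-V]=\KL(g\,\|\,f)+\sum_i\eta_i .
\ee
For $0<t<1$, put $\vec S=(1-t)\vec z+t\vec T$. Substituting one variable at a time, from $z_n$ down to $z_1$, shows that $\int_\Omega f(\vec S)\prod_i\pd_iS_i\,\dd\vec z\le1$. Jensen's inequality therefore gives
\begin{align}
0&\ge\E[V-V(\vec S)]+\sum_i\E\log(1-t+t\,\pd_iT_i)\nonumber\\
&\ge-t\Big(\KL(g\,\|\,f)+\sum_i\eta_i\Big)+\sum_i\log(1-t+te^{\eta_i}).
\end{align}
The second line uses the convexity of $V$ and of $x\mapsto\log(1-t+te^x)$. Divide by $t$ and let $t\to0$.
\end{proof}

\begin{theorem}
\label{matrix}
For every $f\in\LC_n$, the covariance matrix of $\gvec\iota$ is at most the identity:
\be
\Var(\vec a\cdot\gvec\iota)\le|\vec a|^2\qquad\text{for all }\vec a\in\R^n .
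\ee
\end{theorem}

\begin{proof}
Let $\varphi$ be bounded and continuous with $\E\varphi=0$, and take $g=(1+\epsilon\varphi)f$. Then $g^{(i)}=(1+\epsilon\varphi_i)f^{(i)}$, where $\varphi_i=\E(\varphi\mid Z_1,\ldots,Z_i)$ is bounded. Expanding the entropies of these marginals gives $\eta_i=\epsilon\Cov(\varphi,\iota_i)+o(\epsilon)$. Also, $\KL(g\,\|\,f)=\frac12\epsilon^2\Var\varphi+o(\epsilon^2)$. Lemma \ref{transport} implies that
\be
\sum_{i=1}^n\Cov(\varphi,\iota_i)^2\le\Var\varphi ,
\ee
and by approximation this holds for every square-integrable $\varphi$. Let $M$ be the covariance matrix of $\gvec\iota$. Choosing $\varphi=\vec a\cdot\gvec\iota$ gives $|M\vec a|^2\le\vec a^TM\vec a$, so no eigenvalue of $M$ exceeds $1$.
\end{proof}

Independent exponential variables give equality for every $\vec a$. The choice $\vec a=\vec 1$ recovers the varentropy inequality of \cite{nguyen,wang}. More generally, if $(\vec U,\vec Y)$ is jointly log-concave, then $\Var\log f(\vec U\mid\vec Y)\le\dim\vec U$, whatever the dimension of $\vec Y$.


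\subsection{Lower bound for the distance}


We now integrate Theorem \ref{matrix} along a path. Great circles are used for the local estimate, as in the continuity bounds for discrete conditional entropies in \cite{likaarta}.

\begin{theorem}
\label{lipschitz}
In any linear coordinate system, and for all $f,g\in\LC_n$,
\be
d(f,g)\ge|\vec H(f)-\vec H(g)| .
\ee
\end{theorem}

\begin{proof}
Fix a unit vector $\vec a$. It suffices to show that
\be
\limsup_{k\to\infty}\frac{|\vec a\cdot(\vec H(f_k)-\vec H(f))|}{2\|\sqrt{f_k}-\sqrt f\|_2}\le1
\label{local}
\ee
whenever $f_k\to f$ in $\LC_n$ with $f_k\ne f$. Indeed, along a path parameterized by arclength, all Dini derivatives of $\vec a\cdot\vec H$ then lie in $[-1,1]$ at every point.

Let $q_t$, $0\le t\le\theta_k$, be the unit-speed great circle arc from $\sqrt f$ to $\sqrt{f_k}$ in $L^2$, and put $p=q_t^2$. This density need not be log-concave. However, $q_t$ is a combination of $\sqrt f$ and $\sqrt{f_k}$ with coefficients in $[0,1]$, so by (iv) it has an exponential bound that is uniform in $k$ and $t$. For fixed $k$, the derivative $\dot q_t$ also has an exponential bound.

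The marginals satisfy $|\dot p^{(i)}|\le2(p^{(i)})^{1/2}(\int\dot q_t^2\,\dd z_{i+1}\cdots\dd z_n)^{1/2}$, and $\sqrt x\log x$ is bounded on bounded intervals. We may therefore differentiate their entropies under the integral sign. Writing $\gvec\iota[p]$ for the vector $\gvec\iota$ of $p$, and using $\int q_t\dot q_t=0$ and $\|\dot q_t\|_2=1$, we obtain
\be
\Big|\frac{\dd}{\dd t}\,\vec a\cdot\vec H(p)\Big|=2\Big|\int q_t\dot q_t\;\vec a\cdot\gvec\iota[p]\,\dd\vec z\Big|\le2\sqrt{\Var_p(\vec a\cdot\gvec\iota[p])}.
\label{greatcircle}
\ee

Choose any density $p_k$ on the $k$th arc. Then $p_k\to f$ in $L^1$, and along a subsequence $p_k$ and its marginals converge almost everywhere. Thus $\sqrt{p_k}\log p_k^{(i)}\to\sqrt f\log f^{(i)}$ almost everywhere on $\{f>0\}$. The squared $L^2$ norms are $\int p_k^{(i)}\log^2p_k^{(i)}$, which converge to $\int f^{(i)}\log^2f^{(i)}$ by dominated convergence. Together, these facts give convergence in $L^2$.

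Since this argument applies to every subsequence, the variance in \eqref{greatcircle} tends to $\Var_f(\vec a\cdot\gvec\iota)$ uniformly in $t$. This limit is at most $1$ by Theorem \ref{matrix}. As $\theta_k/\|\sqrt{f_k}-\sqrt f\|_2\to1$, we obtain \eqref{local}.
\end{proof}

\begin{corollary}
\label{temperature}
Any two Concrete distributions satisfy
\be
d(C(\gvec\beta,\tau),C(\gvec\beta',\tau'))\ge\sqrt{K-1}\,|\log(\tau/\tau')| .
\ee
\end{corollary}

\begin{proof}
By \eqref{locscale}, each of the $K-1$ conditional entropies changes by $\log(\tau/\tau')$.
\end{proof}

This corollary involves only the total entropy. The separate components of $\vec H$ will be needed in Section 5, where different directions are rescaled by different amounts.


\section{Paths of log-concave distributions}


We next construct the paths that give upper bounds. The aim is to change the shape of a distribution, at a small cost, into one that can be rescaled at the rate allowed by Theorem \ref{lipschitz}.

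For $f\in\LC_n$, define
\be
m_i(f)=\int\sup_{z_i}f(\vec z)\prod_{j\ne i}\dd z_j .
\ee
When $n=1$, this is just $\sup f$, and the variable $\vec y$ below is absent.


\subsection{Marginals and maxima}


\begin{lemma}
\label{maxima}
Let $\vec Z=(Z_1,\vec Y)$ have density $f\in\LC_n$. Then
\be
1\le m_1(f)\,e^{h(Z_1\mid\vec Y)}\le5 .
\label{mh}
\ee
If $n\ge2$, then the marginal density $f_Y$ and the density $\bar f(\vec y)=\sup_{z_1}f(z_1,\vec y)/m_1(f)$ satisfy $d(f_Y,\bar f)\le\pi/\sqrt6$.
\end{lemma}

\begin{proof}
Put $V=-\log f$, and let $w(\vec y,r)$ be the length of the interval $\{z_1:V(z_1,\vec y)<r\}$. It is concave on the convex set $\Omega=\{w>0\}$. For $t\ge0$, let
\be
\Lambda(t)=\log\int_\Omega w^te^{-r}\,\dd\vec y\,\dd r ,
\ee
which is finite by (iv), and let $p_t=w^te^{-r-\Lambda(t)}$ on $\Omega$. Each $p_t$ is a log-concave density. Integration over $r$ shows that the $\vec y$-marginals of $p_1$ and $p_0$ are $f_Y$ and $\bar f$, and that $\Lambda(1)=0$ and $\Lambda(0)=\log m_1(f)$.

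Under $p_t$, the function $x\mapsto-\log\Prob(w>x)$ is convex on $[0,\infty)$ by (i), and vanishes at $0$. Consequently, $w$ has the law of $\phi(E)$, where $E$ is a unit exponential variable and $\phi$ is non-negative, non-decreasing and concave. Since $\phi(x)/x$ is non-increasing, $\log\phi(E)$ is a $1$-Lipschitz function of $\log E$. Therefore
\be
\Lambda''(t)=\Var_{p_t}(\log w)\le\Var(\log E)=\pi^2/6 .
\label{Lambda}
\ee
The left side is the squared speed of $p_t$, so taking marginals proves the distance bound.

For the lower bound in \eqref{mh}, Jensen's inequality gives
\be
h(Z_1\mid\vec Y)\ge-\E\log\frac{\sup_{z_1}f(z_1,\vec Y)}{f_Y(\vec Y)}\ge-\log m_1(f).
\ee
For the upper bound, let $W=V(\vec Z)+E$, with $E$ independent of $\vec Z$. Then $(\vec Y,W)$ has density $p_1$, and given $(\vec Y,W)$, the variable $Z_1$ is uniform on an interval of length $w$. Hence $h(Z_1\mid\vec Y,W)=\Lambda'(1)$.

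Given $\vec Y$, the variable $W-\inf_{z_1}V(z_1,\vec Y)$ is non-negative, and it has mean at most $2$ by (ii) in dimension one. Thus $h(W\mid\vec Y)\le1+\log2$. Since $h(W\mid\vec Z)=1$, the chain rule gives
\be
h(Z_1\mid\vec Y)=h(Z_1\mid\vec Y,W)+h(W\mid\vec Y)-h(W\mid\vec Z)\le\Lambda'(1)+\log2 .
\ee
Taylor's theorem and \eqref{Lambda} give $\Lambda(0)+\Lambda'(1)\le\pi^2/12$, and $2e^{\pi^2/12}<5$.
\end{proof}


\subsection{Gaussian smoothing}


Let $\gamma_k$ be the standard normal density on $\R^k$.

\begin{lemma}
\label{heat}
Let $\vec Z=(\vec U,\vec Y)$ have density $f\in\LC_n$, where $\vec U\in\R^k$ and $1\le k\le n$. If $m_i(f)\le m$ for $i=1,\ldots,k$, then
\be
d(f,\gamma_k\otimes f_Y)\le O\big(\sqrt k\log(2+m)\big)+\sqrt{\E|\vec U|^2}.
\ee
\end{lemma}

\begin{proof}
Let $\vec N\sim\gamma_k$ be independent of $\vec Z$, and let $f_t=e^{-V}$ be the density of $(\vec U+\sqrt t\,\vec N,\vec Y)$. All spatial derivatives below are taken in $\vec u$. The Hessian $\nabla^2V$ is non-negative by (i). It is at most $I/t$, because $t^{-1}I-\nabla^2V$ is $t^{-2}$ times a conditional covariance matrix of $\vec U$.

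The heat equation gives $\pd_t\log f_t=\frac12(|\nabla V|^2-\Delta V)$. We use the integrated Bochner identity, whose integrations by parts are justified by cutoffs since the Hessian is bounded. Together with $\E\Delta V=\E|\nabla V|^2$, it gives
\be
\E(|\nabla V|^2-\Delta V)^2=\E\tr[(\nabla^2V)^2]+\E[(\nabla V)^T(\nabla^2V)\nabla V]\le\frac2t\,\E|\nabla V|^2 .
\ee

We bound $\E(\pd_iV)^2$ in two ways. First, it equals $\E\pd_i^2V\le1/t$. Second, on a line parallel to the $i$th axis, let $V_0$ be the minimum of $V$. Then $(\pd_iV)^2\le2(V-V_0)/t$, so
\be
\int(\pd_iV)^2e^{-V}\,\dd u_i\le\sqrt{2/t}\int|\pd_iV|\sqrt{V-V_0}\,e^{-V}\,\dd u_i=\sqrt{2\pi/t}\;e^{-V_0}.
\ee
Convolution does not increase $m_i$, so $\E(\pd_iV)^2\le m\sqrt{2\pi/t}$. The squared speed of $f_t$ is therefore at most
\be
\frac k{2t}\min\big(1/t,\;m\sqrt{2\pi/t}\big).
\ee
Splitting the integral at $t=(2+m)^{-2}$ shows that the length over $0\le t\le1$ is $O(\sqrt k\log(2+m))$.

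Continue along the laws of $(a\vec U+\vec N,\vec Y)$, with $a$ decreasing from $1$ to $0$. These are marginals of the laws of $(\vec Z,a\vec U+\vec N)$, whose Fisher information for $a$ is $\E|\vec U|^2$.
\end{proof}

\begin{proposition}
\label{diameter}
There is an absolute constant $c_0\ge2$ such that any $f,g\in\LC_n$ with the same mean and covariance satisfy
\be
d(f,g)\le\kappa,\qquad\kappa=c_0\sqrt n\log(n+1).
\ee
\end{proposition}

\begin{proof}
We may assume that the mean is zero and the covariance is $I$. By Lemma \ref{heat} with $k=n$, it is enough to show that $m_i(f)=O(n)$, and we take $i=1$.

Let $V=\log(\sup f/f)\ge0$. By (ii) and Markov's inequality, the convex set $\{V\le10n\}$ has probability at least $9/10$. By (iii), every half-space $\{\gvec\theta\cdot\vec z>1/4\}$ with $|\gvec\theta|=1$ has probability at least $1/e-1/4>1/10$. The separation theorem then shows that $V\le10n$ on the ball $|\vec z|\le1/4$.

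Put $\epsilon=1/(2n)$. For $|t|\le1/4$, convexity gives $V((1-\epsilon)\vec z+\epsilon t\vec e_1)\le V(\vec z)+5$, and so
\be
f_Y((1-\epsilon)\vec y)\ge\tfrac12\epsilon e^{-5}\sup_{z_1}f(z_1,\vec y).
\ee
Integrating over $\vec y$ and using $(1-\epsilon)^{1-n}\le2$ gives $m_1(f)\le8e^5n$.
\end{proof}


\subsection{Conical distributions}


Call a density on $\R^n$ conical if it is proportional to $e^{-N(\vec z)}$, where $N$ is finite, convex and positively homogeneous of degree one. Then $N(\vec Z)\sim\mathrm{Gamma}(n,1)$, so these densities give equality in the varentropy inequality \cite{frmawa}. For the family $\sigma^{-n}e^{-N(\vec z)/\sigma}$, the Fisher information for $\log\sigma$ is $\Var N(\vec Z)=n$. Conical distributions can therefore be rescaled at the smallest possible cost.

Proposition \ref{diameter} connects $f_*$ to a conical density at a cost that grows with $K$. We now remove this growth. Associating a homogeneous function with a log-concave density is a familiar device in convex geometry \cite{ball,klamil}. Here it is carried out gradually, by taking the upper envelope of a curve of multiples of inverse Schl\"omilch densities.

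\begin{proposition}
\label{cone}
For every $K$, there is a conical density $g$ with $d(f_*,g)=O(1)$.
\end{proposition}

\begin{proof}
On $\vec 1^\perp$, define the non-negative convex function
\be
V(\vec z)=K\log\Big(\frac1K\sum_{i=1}^Ke^{-z_i}\Big).
\ee
Let $f_\lambda$ be the density of $-\lambda P\log\vec G$, where the $G_i\sim\mathrm{Gamma}(\lambda,1)$ are independent. This is $IS(\lambda\vec 1,\vec 1,1/\lambda)$, and $f_1=f_*$. Integrating out the component along $\vec 1$ gives $f_\lambda=e^{-\lambda V(\vec z/\lambda)}/J(\lambda)$, with
\be
J(\lambda)=\frac{K^{K\lambda+1/2}\,\Gamma(1+\lambda)^K}{\Gamma(1+K\lambda)}=(2\pi)^{n/2}\prod_{j=1}^K\frac{\Gamma(\lambda+1)}{\Gamma(\lambda+j/K)} .
\ee
The second equality is Gauss's multiplication formula.

Let $\psi$ be the digamma function. Since $\psi$ increases, $b=(\log J)'(1)$ is positive. Since $\psi'$ decreases,
\be
-(\log J)''(\lambda)\ge\lfloor K/2\rfloor\,[\psi'(\lambda+\tfrac12)-\psi'(\lambda+1)] ,
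\ee
which is positive for all $\lambda$ and at least $cK$ for $\lambda\le2$. Define
\be
F_\lambda(\vec z)=J(1)^{-1}e^{-\lambda V(\vec z/\lambda)-b(\lambda-1)}=M(\lambda)f_\lambda(\vec z).
\ee
The mass $M$ is log-concave, with maximum $M(1)=1$, and
\be
M(\lambda)\le\exp\big[-cK\min\big((\lambda-1)^2,|\lambda-1|\big)\big].
\label{mass}
\ee

We first bound the length of $F_\lambda$. The variable $\lambda\log G_1$ has density $\exp(x-e^{x/\lambda})/\Gamma(1+\lambda)$, so its score for $\lambda$ is $\lambda^{-1}G_1\log G_1-\psi(1+\lambda)$. Using $x^2\log^2x\le x+x^3$, its Fisher information is at most
\be
\lambda^{-2}\,\E(G_1+G_1^3)\le(\lambda+2)^2/\lambda .
\ee
The Fisher information of $f_\lambda$ is at most $K$ times this. The total variation of $2\sqrt M$ is at most $4$, so \eqref{mass} gives
\be
\int_0^\infty2\|\pd_\lambda\sqrt{F_\lambda}\|_2\,\dd\lambda\le4+\int_0^\infty\sqrt{KM(\lambda)}\,\frac{\lambda+2}{\sqrt\lambda}\,\dd\lambda=O(1).
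\label{Flength}
\ee

Now take the envelope
\be
S_t(\vec z)=\sup_{|\log\lambda|\le t}F_\lambda(\vec z),\qquad0\le t\le\infty .
\ee
The function $\lambda V(\vec z/\lambda)$ is jointly convex in $(\vec z,\lambda)$, so $S_t$ is log-concave. For $t<t'$, we have the pointwise bound
\be
0\le\sqrt{S_{t'}}-\sqrt{S_t}\le\int_{t\le|\log\lambda|\le t'}|\pd_\lambda\sqrt{F_\lambda}|\,\dd\lambda .
\ee
By Minkowski's inequality, $S_t$ is a continuous path of integrable functions, including at $t=\infty$, and its length is at most \eqref{Flength}. Since $S_t\ge S_0=f_*$, normalization does not increase this length. The endpoint is proportional to $e^{-N}$, where
\be
N(\vec z)=\inf_{\lambda>0}\lambda\,[V(\vec z/\lambda)+b]
\ee
is finite, convex and positively homogeneous.
\end{proof}

To change $\gvec\beta$ efficiently, we must also make one chosen coordinate independent of the others. Let $\nu(z)=\frac12e^{-|z|}$ be the Laplace density.

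\begin{proposition}
\label{product}
For every orthonormal coordinate system $\vec z=(z_1,\vec y)$, there is a conical density $\bar g(\vec y)$ such that
\be
d(f_*,\nu\otimes\bar g)=O(1).
\ee
For $K=2$, the factor $\bar g$ is omitted.
\end{proposition}

\begin{proof}
Take $g$ from Proposition \ref{cone}, and a path of length $O(1)$ from $f_*$ to $g$. By Theorem \ref{lipschitz}, $h(Z_1)$ changes by $O(1)$ along this path. By \eqref{hsigma}, the variance of $Z_1$ remains $O(1)$, and Lemma \ref{CR} then gives $\E_gZ_1^2=O(1)$.

A standard Gumbel variable has Fisher information $1$ for its location. As $f_*$ is a marginal of the law of $K$ independent Gumbel variables,
\be
m_1(f_*)=\frac12\int|\pd_1f_*|\,\dd\vec z\le\frac12\Big(\int\frac{(\pd_1f_*)^2}{f_*}\,\dd\vec z\Big)^{1/2}\le\frac12 .
\ee
Applying Theorem \ref{lipschitz} with $z_1$ ordered last shows that $h(Z_1\mid\vec Y)$ changes by $O(1)$ between $f_*$ and $g$. Hence $m_1(g)=O(1)$ by \eqref{mh}.

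Lemma \ref{heat} with $k=1$ now gives $d(g,\gamma_1\otimes g_Y)=O(1)$, and also $d(\gamma_1,\nu)=O(1)$. Finally, Lemma \ref{maxima} gives $d(g_Y,\bar g)\le\pi/\sqrt6$, where $\bar g\propto\sup_{z_1}g$. This density is conical because $\inf_{z_1}N$ is homogeneous.
\end{proof}


\section{Distances in the log-concave class}


We now bring together the entropy bounds and the paths, first for two Concrete distributions and then for general log-concave distributions.


\subsection{Concrete distributions}


For $C(\gvec\beta,\tau)$ and $C(\gvec\beta',\tau')$, with means $\gvec\mu$ and $\gvec\mu'$ given by \eqref{locscale}, put
\be
u=\log\frac\tau{\tau'},\qquad R=\sqrt{\tau\tau'}\,|\gvec\mu-\gvec\mu'|=\bigg|P\bigg(\sqrt{\frac{\tau'}\tau}\log\gvec\beta-\sqrt{\frac\tau{\tau'}}\log\gvec\beta'\bigg)\bigg| .
\ee
In this notation, the distance within the Concrete family found in \cite{chow} is given by
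\be
\cosh\frac{d_C}\ell=\cosh u+\frac{KR^2}{2(K+1)\ell^2}.
\label{dC}
\ee
Define $\rho\ge0$ by
\be
\cosh\rho=\cosh u+\frac{R^2}2 .
\label{rho}
\ee
This is the distance between $(0,1/\tau)$ and $(|\gvec\mu-\gvec\mu'|,1/\tau')$ in the Poincar\'e half-plane.

\begin{theorem}
\label{concrete}
For all $K\ge2$ and all pairs of Concrete distributions,
\be
-8\le d(C(\gvec\beta,\tau),C(\gvec\beta',\tau'))-\sqrt{\rho^2+(K-2)u^2}\le O(1).
\ee
\end{theorem}

\begin{proof}
Choose orthonormal coordinates with origin $\gvec\mu$, in which $\gvec\mu'$ lies on the non-negative $z_1$-axis.

For the upper bound, take $\bar g$ from Proposition \ref{product} and consider the log-concave family
\be
\frac1{\sigma_1}\,\nu\Big(\frac{z_1-x}{\sigma_1}\Big)\,\frac1{\sigma_2^{n-1}}\,\bar g\Big(\frac{\vec y}{\sigma_2}\Big).
\ee
Since $\bar g$ is conical, the information metric of this family is
\be
\dd s^2=\frac{\dd x^2+\dd\sigma_1^2}{\sigma_1^2}+(K-2)\frac{\dd\sigma_2^2}{\sigma_2^2}.
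\ee
By affine invariance, the two Concrete distributions are within $O(1)$ of the members with $(x,\sigma_1,\sigma_2)$ equal to $(0,1/\tau,1/\tau)$ and $(|\gvec\mu-\gvec\mu'|,1/\tau',1/\tau')$. The distance between these members in the product metric is $\sqrt{\rho^2+(K-2)u^2}$.

For the lower bound, take any connecting path in $\LC_n$, parameterized by arclength $s\in[0,L]$. Put
\be
r=\max(|u|,2\log R),\qquad w=\sqrt{K-2}\,|u| .
\ee
Equation \eqref{rho} gives $e^\rho\le2e^{|u|}+R^2$, so $\rho\le r+\log3$. As $\log3+2\log24<8$, it suffices to prove that
\be
L\ge\sqrt{r^2+w^2}-2\log24 .
\label{target}
\ee
If $r=|u|$, this follows from Corollary \ref{temperature}. We may therefore suppose that $r=2\log R>0$, and define $(p,q)=(r,w)/\sqrt{r^2+w^2}$.

Let $B(s)=\operatorname{sgn}(u)\sum_{i\ge2}H_i(s)/\sqrt{n-1}$, with $B=0$ if $n=1$. Then $B(L)-B(0)=w$. By Theorem \ref{lipschitz}, $\dot H_1^2+\dot B^2\le1$ almost everywhere. The functions
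\be
a_\pm=1\pm p\dot H_1-q\dot B
\ee
are thus non-negative, and $a_-+a_+\ge2(1-q)\ge p^2$. Define
\be
A_-(s)=\int_0^sa_-,\qquad A_+(s)=\int_s^La_+,\qquad\bar H=\tfrac12[H_1(0)+H_1(L)] ,
\ee
so that
\be
A_-(s)+A_+(s)=L-qw-2p\,[H_1(s)-\bar H].
\label{Asum}
\ee
Since $A_\pm\ge0$,
\be
p^2\int_0^Le^{-(A_-+A_+)/2p}\,\dd s\le\int_0^L\big(a_-e^{-A_-/2p}+a_+e^{-A_+/2p}\big)\,\dd s\le4p .
\label{Aint}
\ee

Lemma \ref{CR} and \eqref{hsigma} give $|\gvec\mu-\gvec\mu'|\le\int_0^Le^{H_1}\,\dd s$. At the endpoints, \eqref{hsigma} also gives
\be
e^{\bar H}\le\frac{\pi\sqrt{2\pi e}}{\sqrt{6\tau\tau'}}<\frac6{\sqrt{\tau\tau'}} .
\ee
Combining these bounds with \eqref{Asum} and \eqref{Aint}, we obtain
\be
R\le6\int_0^Le^{H_1-\bar H}\,\dd s\le\frac{24}p\,e^{(L-qw)/2p}.
\ee
Hence $L\ge pr+qw-2p\log(24/p)$. The function $p\log(24/p)$ increases on $(0,1]$, so \eqref{target} follows.
\end{proof}


\subsection{General log-concave distributions}


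Let $\PD_n$ be the space of positive-definite $n\times n$ matrices, with the Riemannian distance
\be
\delta(A,B)=\tfrac12\big(\tr[\log^2(A^{-1/2}BA^{-1/2})]\big)^{1/2},
\ee
and write $|\vec v|_A=(\vec v^TA^{-1}\vec v)^{1/2}$. The information metric of the normal family is \cite{skovgaard}
\be
\dd s^2=|\dd\gvec\mu|_\Sigma^2+2\,\dd\delta^2,\qquad\dd\delta^2=\tfrac14\tr[(\Sigma^{-1}\dd\Sigma)^2].
\label{normal}
\ee
We denote by $d_N(f,g)$ the distance in this metric between $(\gvec\mu_f,\Sigma_f)$ and $(\gvec\mu_g,\Sigma_g)$. The constant $\kappa$ is that of Proposition \ref{diameter}; note that $\kappa\ge\sqrt n$.

\begin{proposition}
\label{covariance}
For all $f,g\in\LC_n$,
\be
\delta(\Sigma_f,\Sigma_g)-\kappa\le d(f,g)\le\delta(\Sigma_f,\Sigma_g)+\sqrt2\,|\gvec\mu_f-\gvec\mu_g|_{\Sigma_g}+2\kappa .
\ee
\end{proposition}

\begin{proof}
Choose coordinates in which $\Sigma_f=I$ and $\Sigma_g=\operatorname{diag}(e^{2t_1},\ldots,e^{2t_n})$, so that $\delta(\Sigma_f,\Sigma_g)=|\vec t|$. Translating $g$ and rescaling its coordinates gives a density $\tilde g$ with the mean and covariance of $f$, and $\vec H(g)=\vec H(\tilde g)+\vec t$. Theorem \ref{lipschitz} and Proposition \ref{diameter} give $|\vec H(\tilde g)-\vec H(f)|\le\kappa$. A second use of Theorem \ref{lipschitz} proves the lower bound.

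For the upper bound, move from $f$ to the product of Laplace densities with the same mean and covariance. Rescale its coordinates at cost $|\vec t|$, translate it at cost $\sqrt2\,|\gvec\mu_f-\gvec\mu_g|_{\Sigma_g}$, and then move to $g$. The first and last steps each cost at most $\kappa$.
\end{proof}

A large displacement of the mean requires more care. The error $\kappa$ is incurred each time that Proposition \ref{covariance} is used, so the number of uses must not grow with the length of the path. The next lemma replaces an arbitrary path by a polygon with $O(n)$ vertices, at which the whole translation can be performed cheaply.

\begin{lemma}
\label{polygon}
Let $L>0$, let $\Sigma:[0,L]\to\PD_n$ be continuous, and let $\vec v\in\R^n$. Suppose that, for all $s$, $t$ and $\gvec\xi$,
\be
\delta(\Sigma(s),\Sigma(t))\le|s-t|+\kappa,\qquad\gvec\xi\cdot\vec v\le2\int_0^L\sqrt{\gvec\xi^T\Sigma(s)\gvec\xi}\,\dd s .
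\label{hyp}
\ee
Then there are $k=O(n)$, matrices $A_0=\Sigma(0),A_1,\ldots,A_k=\Sigma(L)$ in $\PD_n$, and vectors $\vec v_1,\ldots,\vec v_k$ with sum $\vec v$, such that
\be
\sum_{j=1}^k|\vec v_j|_{A_j}\le1,\qquad\sum_{j=1}^k\delta(A_{j-1},A_j)\le L+O(n\kappa).
\ee
\end{lemma}

\begin{proof}
Abbreviate $\delta(\Sigma(s),\Sigma(t))$ to $\delta(s,t)$. For a partition $\Pi$ of $[0,L]$, define the penalized length
\be
\Phi(\Pi)=\sum_{[a,b]\in\Pi}[\delta(a,b)-2\kappa].
\ee
This is at most $L$, so we can fix a partition $\Pi$ for which $\Phi(\Pi)\ge\sup\Phi-\kappa$. Let it have $N$ intervals, and put
\be
D=L-\Phi(\Pi)=\sum_{[a,b]\in\Pi}[b-a-\delta(a,b)+2\kappa].
\label{deficit}
\ee
Every term is at least $\kappa$, so $D\ge N\kappa$. For any partition with $k'$ intervals, the choice of $\Pi$ shows that the corresponding polygon inscribed in $\Sigma$ has length at most
\be
L-D+(2k'+1)\kappa .
\label{inscribed}
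\ee

Firstly, we decompose $\vec v$. For $s$ in an interval $[a,b]$ of $\Pi$, define
\be
r(s)=\min(\delta(a,s),\delta(s,b)),\qquad\omega(s)=(1+r(s)/\kappa)^2 .
\ee
By \eqref{deficit}, $\delta(a,b)\ge b-a+2\kappa-D$. The triangle inequality and \eqref{hyp} then give $r(s)\ge\min(s-a,b-s)-D$. Hence
\be
\int_0^L\frac{\dd s}{\omega(s)}\le2N(D+\kappa)\le\frac{4D^2}\kappa .
\ee
Put $Q=8D^2/\kappa\ge1$ and $A(s)=Q^2\omega(s)^2\Sigma(s)$. The second condition in \eqref{hyp} implies that $\gvec\xi\cdot\vec v\le\max_s(\gvec\xi^TA(s)\gvec\xi)^{1/2}$ for every $\gvec\xi$. Thus $\vec v$ belongs to the convex hull of the compact set $\bigcup_s\{\vec x:|\vec x|_{A(s)}\le1\}$. By Carath\'eodory's theorem, there are at most $n+1$ distinct times $t_j$ and a decomposition $\vec v=\sum_j\vec v_j$ with $\sum_j|\vec v_j|_{A(t_j)}\le1$.

Let $T$ consist of $0$, $L$, the times $t_j$, and the endpoints of those intervals of $\Pi$ that contain some $t_j$ in their interior. It has at most $3n+5$ points. By \eqref{inscribed}, the polygon with vertices $\Sigma(t)$, $t\in T$, has length at most $L-D+O(n\kappa)$.

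Secondly, we bound the effect of multiplying each vertex by $\omega(t)^2$. Since $\omega=1$ at the points of $\Pi$, it suffices to consider an interval $[a,b]$ of $\Pi$ with $m\ge1$ of the times $t_j$ in its interior. Let $e$ be the amount by which the length of this part of the polygon exceeds $\delta(a,b)$. Inserting these $m$ points into $\Pi$ increases $\Phi$ by $e-2m\kappa$, so $e\le(2m+1)\kappa$.

The space $\PD_n$ is the Riemannian product of a line, with coordinate $(\log\det A)/(2\sqrt n)$, and the matrices of determinant one. Represent the $i$th side of this part of the polygon by a vector $\vec p_i\in\R^2$, whose components are its displacement along the line and its length in the second factor. Then $|\vec p_i|$ is the length of the side, and $|\sum_i\vec p_i|\ge\delta(a,b)$. Choosing a unit vector $\gvec\theta$ in the direction of $\sum_i\vec p_i$, or any unit vector if this sum is zero, gives
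\be
\sum_i(|\vec p_i|-\gvec\theta\cdot\vec p_i)\le e .
\ee

The multiplication replaces $\vec p_i$ by $\vec p_i+\vec w_i$, where the first component of $\vec w_i$ is the increment of $\sqrt n\log\omega$ along the side and the second is zero. Thus $\sum_i\vec w_i=0$. As $r$ changes by at most $|\vec p_i|$ along the side,
\be
|\vec w_i|^2\le4n\log^2(1+|\vec p_i|/\kappa)\le4n|\vec p_i|/\kappa\le4\kappa|\vec p_i| .
\ee
In particular, sides of length zero are unchanged. For the other sides, put $\hat{\vec p}=\vec p/|\vec p|$ and use the elementary inequalities
\be
|\vec p+\vec w|\le|\vec p|+\hat{\vec p}\cdot\vec w+\frac{|\vec w|^2}{2|\vec p|},\qquad(\hat{\vec p}-\gvec\theta)\cdot\vec w\le|\vec p|-\gvec\theta\cdot\vec p+\frac{|\vec w|^2}{2|\vec p|}.
\ee
On summing over the $m+1$ sides, the terms $\gvec\theta\cdot\vec w_i$ cancel, and the length increases by at most $e+4(m+1)\kappa$. The total increase over all intervals is therefore $O(n\kappa)$.

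Finally, multiplication by $Q^2$ is an isometry of $\PD_n$, and produces the vertices $A(t)$, $t\in T$. Joining the two ends of this polygon to $\Sigma(0)$ and $\Sigma(L)$ costs
\be
2\sqrt n\log Q=2\sqrt n\log(8\kappa)+4\sqrt n\log(D/\kappa)\le D+O(\kappa).
\ee
The term $D$ is cancelled by the saving in \eqref{inscribed}. We assign the zero vector to each vertex that does not correspond to one of the $t_j$.
\end{proof}

\begin{theorem}
\label{general}
For all $n\ge1$ and all $f,g\in\LC_n$,
\be
d(f,g)=\frac{d_N(f,g)}{\sqrt2}+O\big(n^{3/2}\log(n+1)\big).
\ee
If $f$ and $g$ have the same mean, then the error is $O(\sqrt n\log(n+1))$.
\end{theorem}

\begin{proof}
If the means agree, then $d_N(f,g)=\sqrt2\,\delta(\Sigma_f,\Sigma_g)$ by \eqref{normal}, and Proposition \ref{covariance} gives the result. Otherwise, put $\vec v=\gvec\mu_g-\gvec\mu_f$.

Take a path in $\LC_n$ from $f$ to $g$ of length $L$, parameterized by arclength. Its covariance matrices satisfy \eqref{hyp}, by Proposition \ref{covariance} and Lemma \ref{CR}. Apply Lemma \ref{polygon}, and let $g_j$ be the normal density with mean $\gvec\mu_f+\vec v_1+\cdots+\vec v_j$ and covariance $A_j$. Changing first the covariance and then the mean gives
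\be
d_N(g_{j-1},g_j)\le\sqrt2\,\delta(A_{j-1},A_j)+|\vec v_j|_{A_j}.
\ee
Summing over $j$ and taking the infimum over paths, we obtain $d_N(f,g)/\sqrt2\le d(f,g)+O(n\kappa)$.

Conversely, take a path of normal distributions of length $\sqrt2L$ between the two pairs of moments, traversed at speed $\sqrt2$. By \eqref{normal}, its covariance moves at speed at most $1$ and $|\dot{\gvec\mu}|_\Sigma\le\sqrt2$, so \eqref{hyp} holds again. Construct $g_0,\ldots,g_k$ as before. Proposition \ref{covariance} gives
\be
d(g_{j-1},g_j)\le\delta(A_{j-1},A_j)+\sqrt2\,|\vec v_j|_{A_j}+2\kappa ,
\ee
while $d(f,g_0)$ and $d(g_k,g)$ are at most $\kappa$. Since $k=O(n)$, summing gives $d(f,g)\le d_N(f,g)/\sqrt2+O(n\kappa)$.
\end{proof}

An error of order $\sqrt n$ cannot be avoided. The standard normal density and the uniform density on $[-\sqrt3,\sqrt3]^n$ have $d_N=0$, but Theorem \ref{lipschitz} gives $d\ge\frac12\sqrt n\log(\pi e/6)$. The error for equal means is therefore optimal up to a logarithm. We have not determined the optimal error for unequal means.


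\subsection{Special cases and limits}


As $\tau'\to0$ or $\tau'\to\infty$, with $K$ and the other parameters fixed, $R^2e^{-|u|}$ remains bounded. Theorem \ref{concrete} and \eqref{dC} then give
\be
d\sim\sqrt{K-1}\,|u|,\qquad d_C\sim\ell\,|u| .
\ee
No log-concave enlargement can therefore put the categorical limit at a finite distance. At best, it reduces the rate of divergence by the factor $\ell/\sqrt{K-1}$, which is less than $\pi/\sqrt6$. If $\gvec\beta=\gvec\beta'=\vec 1$, we have the more precise statement
\be
0\le d-\sqrt{K-1}\,|u|\le O(1),
\ee
uniformly in $K$ and both temperatures.

At equal temperatures and for $R\ge1$, Theorem \ref{concrete} reduces to
\be
d=2\log R+O(1),
\ee
with no dependence on $K$, whereas $d_C\sim2\ell\log R$ as $R\to\infty$. The shortcut stretches only the direction in which the mean must travel, while a path of Concrete distributions has to stretch all $K-1$ directions together. The factor $\ell$ is the largest possible saving, since $d_C\le\ell\rho$ and hence $d\ge d_C/\ell-8$ for every pair. Because its error is additive, Theorem \ref{concrete} does not determine the ratio $d_C/d$ for nearby distributions.

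The coefficient $\sqrt{K-1}$ is compatible with the rounding property of the Concrete distribution. Let $\sum_i\beta_i=1$, let the $E_i$ be independent unit exponential variables, and take $X_i\propto\exp[-E_i/(\beta_i\tau)]$. By the usual race between exponential clocks, $X_i$ is the largest component with probability $\beta_i$ at every temperature. The log-ratio density is proportional to $\exp[-\tau(\max_iz_i-\gvec\beta\cdot\vec z)]$, which is conical. For fixed $\gvec\beta$, changing $\tau$ therefore traces a shortest path in $\LC_n$, of length exactly $\sqrt{K-1}\,|u|$.

Finally, log-concavity cannot be weakened to unimodality in these lower bounds. For $K=2$ and $\gvec\beta=\gvec\beta'=\vec 1$, the two log-ratio densities are symmetric and unimodal. The same is true of every density on the great circle arc between their square roots, and this path has length at most $\pi$ for any two temperatures.


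\end{document}
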